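# Communication Limits of Cooperative Multi-player Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bistritz and Bambos studied a team of players with bandit feedback who relay reward values in order to reach a KKT point of the sum of their rewards. We ask how many bits any such team must send. The number of players is fixed, and actions lie in convex subsets of $\mathbb R^d$ of diameter at most one. The rewards are noiseless, have bounded first and second derivatives, and need not be concave. Play and computation are free, so players may also signal through their actions.

We prove that for $d\ge C\log^3(1/\varepsilon)$, three or more players need $d/\varepsilon^2$ bits in the worst case to find an $\varepsilon$-KKT point, up to a power of $\log(1/\varepsilon)$. The bound holds for arbitrary randomized algorithms, and quantized gradient ascent attains it up to such a factor. We also classify the cost when the players know who influences whom, and know a pair of action profiles that exhibits each influence. In the same range of $d$, the cost is zero, of order $d\log(1/\varepsilon)$, or of order $d/\varepsilon^2$ up to logarithms, according to the sinks of the influence graph.

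## 1 Introduction

In cooperative multi-player bandit optimization [1], each player controls part of an action profile and observes only its own reward. The team wants to maximize the sum of the rewards. The algorithm of [1] has the players forward recent reward values at every turn. Its guarantee for non-concave rewards is asymptotic convergence to the set of KKT points, and the communication overhead is left there as a question.

There are two reasons to hope that most of this communication can be saved. First, a player that explores long enough learns its entire reward function. It can then send a carefully chosen global summary in place of local samples. Second, the game is itself a channel: a player whose action changes the reward of another can signal to it without sending anything. A lower bound must survive both possibilities, so it cannot come from counting function or gradient evaluations.

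We show that with at least three players and $d\ge C\log^3(1/\varepsilon)$, the worst-case saving over quantized gradient ascent is only polylogarithmic. The obstacle appears as soon as one player influences two others who influence nobody. We also show that, when the influences are known, a fork of this kind is the only obstacle. If every connected part of the influence graph has a single sink, then $O(d\log(1/\varepsilon))$ bits suffice.

The main ingredient is a smooth function of only $O(\log^2(1/\varepsilon))$ variables whose approximate KKT points are hidden behind nearly $\varepsilon^{-2}$ consecutive passwords. The remaining coordinates are used to make each password cost nearly $d$ bits.

### 1.1 Previous Work

Tang, Ren and Li [2] gave convergence rates for this team problem. For noiseless, unconstrained, non-concave rewards on a fixed network, their method reaches gradient norm $\varepsilon$ in $O(d/\varepsilon^4)$ turns.

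In distributed non-convex optimization, lower bounds of order $\varepsilon^{-2}$ on the number of rounds are known for linear-span or zero-respecting algorithms [3,4], including versions with compressed messages [5]. They do not cover players who can send arbitrary messages about functions they know in full. For unrestricted protocols, Tsitsiklis and Luo [6] proved an $\Omega(d\log(1/\varepsilon))$ bound for convex problems. Later bounds treat more parties [7] and high-precision linear problems [8].

The closest lower bounds are those for discrete local search on a sum of two functions [9] and for equilibria of potential games [10]. They establish hardness of local optimality, but not the sharp dependence on $\varepsilon$ for smooth functions. We follow the strategy of these works and of [11,12], which is to lift a query lower bound and embed the result in a continuous problem or a game. Our quadratic copying terms are a form of the imitation gadgets in [10,12]. The lifting theorem we use is due to Göös, Pitassi and Watson [13].

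The $\varepsilon^{-2}$ query bound of Carmon et al. [14] uses dimension at least of order $\varepsilon^{-2}$. In every fixed dimension, gradient descent can be beaten [15,16]. We borrow the idea of revealing one secret per query from [14], the idea of a path running against a background slope from [15,17], and the binary merging schedule from [18]. Signalling through actions is familiar from collision models [19]. To our knowledge, the multi-scale password construction and the bound that it yields are new.

| Lower bound | Objective | Algorithms |
|---|---|---|
| $d\log(1/\varepsilon)$ bits [6] | Convex | Arbitrary messages |
| $\varepsilon^{-2}$ rounds [3–5] | Smooth | Span or zero-respecting |
| **$d\varepsilon^{-2}/\log^C(1/\varepsilon)$ bits, for $d\ge C\log^3(1/\varepsilon)$** | **Smooth** | **Arbitrary messages and signalling** |

Table 1: Communication lower bounds for a fixed number of parties.

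## 2 Problem Formulation

Norms are Euclidean for vectors and operator norms for matrices.

**Definition 1.** A game has players $1,\dots,N$. Player $n$ has a compact convex action set $\mathcal A_n\subset\mathbb R^d$ with non-empty interior and diameter at most one. Its reward $u_n$ is twice continuously differentiable on $\mathcal A=\prod_n\mathcal A_n$, with $\|\nabla u_n\|\le1$ and $\|\nabla^2u_n\|\le1$. Let $F=\sum_nu_n$. A profile $x$ is an *$\varepsilon$-KKT point* of $F$ if

$$\langle\nabla F(x),x'-x\rangle\le\varepsilon\|x'-x\|\qquad\text{for all }x'\in\mathcal A.$$

Thus no feasible direction improves $F$ at a rate above $\varepsilon$. We use the same term for other functions on convex sets. Our lower bounds use only boxes and balls as action sets, both of which are allowed in [1].

**Definition 2.** Let $H$ be a directed graph on the players. In an *$H$-game*, $u_m$ depends only on $x_m$ and on the actions $x_n$ with $n\to m$. Each edge $n\to m$ comes with a *witness*: two profiles that differ only in $x_n$ and give different values of $u_m$. The graph, the action sets and the witness profiles are public. The reward functions are unknown.

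A *component* of $H$ is a connected component when directions are ignored. A *sink* is a strongly connected class that no edge leaves.

**Definition 3.** An *algorithm* runs for finitely many turns, using a shared random string and a public board. At each turn, every player chooses an action from its own past rewards, the board and the random string. It then observes its exact reward. Between turns, players append bits to the board, computed from the same information. The turn number, the board and the random string determine who writes next and when the algorithm stops. At the end, each player outputs its own action.

Let $B_H(d,\varepsilon)$ be the least worst-case number of bits with which an algorithm outputs an $\varepsilon$-KKT point with probability at least $2/3$ in every $H$-game.

The rule on who writes is the usual one in communication complexity. It prevents a long silence from encoding a message for free. The algorithm of [1] fits this model when relayed rewards are rounded to finitely many bits and the network and broadcast choices do not depend on reward values.

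**Example 1. Mutual interference.** Every transmitter affects every other one. Then $H$ is strongly connected.

**Example 2. A cascade.** Each turbine in a row affects those downwind. Then $H$ has one sink but is not strongly connected.

**Example 3. A fork.** A supplier affects two customers who affect nobody else. The rewards are $u_1(x_1)$, $u_2(x_1,x_2)$ and $u_3(x_1,x_3)$, and $H$ has two sinks.

## 3 A Hard Objective

We first construct a single function $V(s,y)$. The scalar $s$ measures progress, and $y$ consists of registers that hold passwords. The function pushes $s$ forward when the registers are right and backward when one is wrong.

The difficulty is that the gap between these two situations grows with $s$. With a bounded Hessian, a penalty of size $D$ can test a password only at resolution about $\sqrt D$. Coarse passwords can therefore carry large penalties, but they are expensive to replace. We replace fine passwords often and pass their penalties to coarser ones, like carries in a binary counter.

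Fix a large integer $J$, and set $T=2^J$, $\mu=J+3$ and $\ell=2160\mu$. The notation $\tilde O$ hides a factor $J^C$, where $C$ is absolute. Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

### 3.1 Scheduling the Passwords

For $t=1,\dots,T$ in order, list the numbers $0,1,\dots,j$, where $2^j$ is the largest power of two dividing $t$. This gives *levels* $\lambda_1,\dots,\lambda_K$, where $K=2T-1$ and $\lambda_{k+1}\le\lambda_k+1$.

Put $r_k=2^{\lambda_k/2}$. *Step $k$* is an interval $[a_{k-1},a_k]$ of length $\ell r_k^2$, with $a_0=0$. The variable $s$ ranges over $[0,S]$, where $S=a_K=\ell(J+1)T$.

Let $k^*$ be the first index after $k$ of level at least $\lambda_k$, or $\infty$ if there is none. The *lifetime* of $k$ is $I_k=[a_{k-1},a_{k^*}]$, with $a_\infty=S$. Step $k$ *retires* the set $R_k=\{i:i^*=k\}$. For example, the list begins $0,0,1,0,0,1,2$, and $R_6=\{3,5\}$.

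The indices $i<k$ with $i^*\ge k$ have distinct levels, all at least $\lambda_{k-1}\ge\lambda_k-1$. Hence $|R_k|\le2$, and the interior of a step meets at most $J+2$ lifetimes.

Level $j$ has three *registers*, each a variable in the box $2^{j/2}[-3,3]^\mu$. The steps of that level use them cyclically, and $y_{[k]}$ denotes the register of step $k$. Two lifetimes that use the same register are separated by at least one full step of that level.

The *passwords* are $p_1,\dots,p_K\in\{\pm1\}^\mu$. The first is fixed and public. Put

$$\rho_k=\|y_{[k]}-3r_kp_k\|,\qquad\text{so that}\qquad\rho_k^2\le36\mu r_k^2 .$$

### 3.2 Passing On the Penalty

Let $\mathrm{on}_k,\mathrm{mid}_k,\mathrm{off}_k$ be smooth non-decreasing functions of $s$. They rise from $0$ to $1$ on the first, middle and last third of step $k$, respectively. Take them to be rescaled copies of one function, with slope at most $6/(\ell r_k^2)$. Those with index $\infty$ are zero. Define

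$$E_k(s)=2(s-a_{k-1})+\sum_{i\in R_k}E_i(a_k),\qquad D_k=\mathrm{mid}_k\,(1-\mathrm{mid}_{k^*})\,E_k .$$

Here $D_k\ge0$ is the penalty for a wrong password $k$. By construction,

$$E_k(s)\ge\sum_{i\in R_k}E_i(s)\qquad\text{on step }k,\tag{1}$$

and all terms in (1) are non-negative.

### 3.3 Guiding the Registers

A *guide* from $i$ to $k$ is the function

$$g_{i,k}=\chi(\rho_i/r_i)\,(36\mu r_k^2-\rho_k^2),$$

with the first factor omitted when $i=0$. It pulls register $k$ toward its password, but only if register $i$ is nearly right. The objective is

$$\begin{aligned}V(s,y)={}&s-\sum_kD_k\big(1-\chi(2\rho_k/r_k)\big)+\sum_k(\mathrm{on}_k-\mathrm{off}_{k^*})\,g_{k,k}\\&+\sum_k(\mathrm{on}_k-\mathrm{off}_k)\Big(g_{k-1,k}+\sum_{i\in R_k}g_{k,i}\Big).\end{aligned}\tag{2}$$

Each password thus reveals the next one and those that it retires.

## 4 Communication Analysis

**Theorem 1 (Main Theorem).** *There is an absolute constant $C$ with the following property. Fix $N$ and a directed graph $H$ on $N$ players, and let $\varepsilon$ be small enough as a function of $N$. The implied constants below depend only on $N$.*

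*(a) If every component of $H$ is strongly connected, then $B_H(d,\varepsilon)=0$.*

*(b) If every component has exactly one sink and (a) does not apply, then $B_H(d,\varepsilon)=\Theta(d\log(1/\varepsilon))$.*

*(c) If some component has at least two sinks and $d\ge C\log^3(1/\varepsilon)$, then*

$$\Omega\Big(\frac{d}{\varepsilon^2\log^C(1/\varepsilon)}\Big)\le B_H(d,\varepsilon)\le O\Big(\frac{d\log(1/\varepsilon)}{\varepsilon^2}\Big).$$

*The upper bound in (c) holds for every game and uses neither $H$ nor the witnesses.*

By Example 3, part (c) also gives the cost for the class of all games with $N\ge3$ players. Suppose that each player broadcasts one $b$-bit reward per turn, as in a quantized version of [1]. For $d$ in the stated range, no learning rule can then guarantee an $\varepsilon$-KKT point in fewer than $d/(b\varepsilon^2)$ turns, up to logarithms.

The lower bound rests on a statement about two parties who know their functions completely.

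**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all small $\varepsilon$ and all $d\ge C\log^3(1/\varepsilon)$. There are a box in $\mathbb R^d$ of diameter at most one and a finite family of pairs $(f_A,f_B)$ of smooth functions on it, with gradients and Hessians of norm at most one. Alice receives $f_A$ and Bob receives $f_B$. Any public-coin protocol whose transcript and coins determine an $\varepsilon$-KKT point of $f_A+f_B$, with probability at least $2/3$ for every pair, sends at least $d/(\varepsilon^2\log^C(1/\varepsilon))$ bits in the worst case.*

The construction also gives a query bound in low dimension.

**Corollary 1.** *For small $\varepsilon$, there is a box of diameter at most one and dimension $O(\log^2(1/\varepsilon))$ with the following property. Any randomized algorithm that finds, with probability at least $2/3$, an $\varepsilon$-KKT point of every smooth function on it with gradient and Hessian of norm at most one needs $\varepsilon^{-2}/\log^{O(1)}(1/\varepsilon)$ queries. This holds even if a query returns the value and all derivatives at a point.*

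The proofs are in the appendix. Section 7 shows that an approximate KKT point of $V$ reveals the last password, and that a query can be expected to uncover only one new password. The key is that all forces on a register point toward its password, so they cannot cancel.

Section 8 distributes the description of $V$ between Alice and Bob. For each bit of the description, Alice holds a pointer and Bob holds a table. Her function draws auxiliary coordinates to the pointer, and his function reads the table there. This creates no new approximate KKT points.

Section 9 winds the long interval $[0,S]$ into a small box and proves Theorem 2. Section 10 places the two functions in different sinks of $H$. No signal can leave a sink through the game, so only the board can bring them together.

## 5 Conclusions

For a fixed team of at least three players and $d\ge C\log^3(1/\varepsilon)$, the worst-case cost of the KKT objective of [1] is $d/\varepsilon^2$ bits, up to logarithms. When influences and their witnesses are known, signalling removes the polynomial dependence on $1/\varepsilon$ exactly when each component has one sink.

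We have not optimized the logarithms or the dependence on $N$. The lower bound in (c) does not cover constant $d$ or concave sums. The algorithms for (a) and (b) rely on exact rewards and may use very many turns. The trade-off between turns and bits in those cases remains open.

## 6 Broader Impact

These results are theoretical. They show that the traffic a cooperative system needs can depend sharply on the direction of its physical interactions. They also show that monitoring messages alone may miss information that agents exchange through their actions.

# Appendix

## 7 Properties of the Hard Objective

For $k\le K$ and $v\in\{\pm1\}^\mu$, define a *record* $\mathrm{rec}(k,v)$ of $b=3\mu+1$ bits. It is zero if $v\ne p_k$. Otherwise it consists of a flag $1$, the password $p_{k+1}$ if $k<K$, and the passwords $p_i$ for $i\in R_k$, padded with zeros.

Grouping the terms of (2) by the password inside their cutoff gives

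$$V=V_0+\sum_{k,v}\Phi_{k,v}\big(s,y;\mathrm{rec}(k,v)\big),\tag{3}$$

where $V_0=s-\sum_kD_k+(\mathrm{on}_1-\mathrm{off}_1)g_{0,1}$ is public. For an arbitrary $b$-bit record, $\Phi_{k,v}$ is zero if the flag is $0$. If the flag is $1$, it equals

$$D_k\chi(2\rho_k/r_k)+(\mathrm{on}_k-\mathrm{off}_{k^*})g_{k,k}+(\mathrm{on}_{k+1}-\mathrm{off}_{k+1})g_{k,k+1}+(\mathrm{on}_k-\mathrm{off}_k)\sum_{i\in R_k}g_{k,i}.$$

This expression is evaluated with $v$ in place of $p_k$ and with the other passwords read from the record. The third term is absent for $k=K$. For every record, $\Phi_{k,v}$ is supported in the closed set

$$Z_{k,v}=\{(s,y):s\in I_k,\ \|y_{[k]}-3r_kv\|\le2r_k\}.$$

Two such sets for the same register, of scale $r$, are separated by $\ell r^2$ in $s$ or by $2r$ in that register. In particular, a point lies in at most $3(J+1)$ of the sets.

Call a smooth function $G$ of $s$ and other variables *regular* if, on its domain,

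$$|G|=\tilde O(T),\qquad|\partial_sG|=\tilde O(1),\qquad\|\nabla G\|=\tilde O(\sqrt T),\qquad\|\nabla^2G\|=\tilde O(1).$$

**Lemma 1.** *For every record, $\Phi=\Phi_{k,v}$ satisfies $|\Phi|=\tilde O(r_k^2)$, $|\partial_s\Phi|=\tilde O(1)$, $\|\nabla\Phi\|=\tilde O(r_k)$ and $\|\nabla^2\Phi\|=\tilde O(1)$. The functions $V_0$ and $V$ are regular.*

*Proof.* Unrolling the recursion gives $E_k(s)=2(s-a_{k-1})+2\sum_i|I_i|$. The sum runs over the indices from which $k$ is reached by iterating $i\mapsto i^*$.

Let $j=\lambda_k$. Consider the maximal run of consecutive steps of level at most $j$ that contains $k$, together with the following step if there is one. This interval contains $I_k$ and all the lifetimes in the sum. It involves at most $2^{j+1}$ consecutive values of $t$, so each level $j'\le j+1$ occurs in it at most $2^{j+1-j'}$ times. Its length is therefore at most $\ell(j+2)2^{j+1}$.

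Almost every point lies in at most $J+2$ lifetimes. Hence $E_k=\tilde O(r_k^2)$ on $I_k$. The ramps in $D_k$ have length at least $\ell r_k^2/3$, so $D_k=\tilde O(r_k^2)$ and $|D_k'|,|D_k''|=\tilde O(1)$.

Every guide $g_{k,i}$ in $\Phi$ has $r_i\le\sqrt2\,r_k$. Its value is $\tilde O(r_i^2)$, its gradient is $\tilde O(r_i)$ and its Hessian is $\tilde O(1)$. The ramps that multiply it have length at least $\ell r_i^2/3$. The product rule now gives the bounds on $\Phi$. Regularity follows because only $O(J)$ terms are present at any point. ∎

**Lemma 2.** *Every $\frac14$-KKT point of $V$ has $s=S$ and $\rho_K\le\frac18$. In particular, it determines $p_K$.*

*Proof.* Fix such a point. Only passwords whose lifetimes contain $s$ occur in (2) with non-zero weight, and they occupy different registers. Every term is non-increasing in every $\rho_k$.

Suppose that $g_{i,k}$ has weight $1$, and that $i=0$ or $\rho_i\le r_i$. Moving $y_{[k]}$ toward $3r_kp_k$ is feasible and increases $V$ at rate at least $2\rho_k$. Therefore

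$$\rho_k\le\tfrac18.\tag{4}$$

Call $k$ *charged* if $s$ lies between the start of the middle third of step $k$ and the end of the middle third of step $k^*$, inclusive. If $k^*=\infty$, the right endpoint is $S$. An uncharged index has $D_k'(s)=0$.

For a charged index, $g_{k,k}$ has weight $1$. By (4), it is either *right*, meaning $\rho_k\le\frac18$, or *wrong*, meaning $\rho_k>r_k$. The factor $1-\chi(2\rho_k/r_k)$ is $0$ in the first case and $1$ in the second. Let $W$ be the set of wrong charged indices.

At any point of step $k$, at most five guides have changing weights, and each has value at most $36\mu r_k^2$. Their total contribution to $\partial_sV$ has absolute value at most $5\cdot36\mu\cdot6/\ell=\frac12$. Thus

$$\Big|\partial_sV-1+\sum_{i\in W}D_i'(s)\Big|\le\tfrac12.\tag{5}$$

We claim that $\sum_{i\in W}D_i'\ge2$ whenever $W\neq\emptyset$. Outside the middle thirds, every charged index has $D_i'=2$, and the claim holds. Suppose that $s$ is in the middle third of step $k$. Charged indices outside $\{k\}\cup R_k$ still have $D_i'=2$. There are two cases.

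- **Index $k$ is right.** Applying (4) to the guides $g_{k,i}$ shows that all of $R_k$ is right. The sum is $2|W|$.

- **Index $k$ is wrong.** Applying (4) to $g_{k-1,k}$ shows that $k\ge2$ and that the charged index $k-1$ is wrong. Write $\tau=\mathrm{mid}_k$. The indices in $W\cap(\{k\}\cup R_k)$ contribute
$$2\tau+2(1-\tau)|W\cap R_k|+\tau'\Big(E_k-\sum_{i\in W\cap R_k}E_i\Big).$$
The last term is non-negative by (1). If $k-1\in R_k$, the first two terms total at least $2$. Otherwise they are non-negative, and $k-1$ contributes another $2$.

This proves the claim. If $W\ne\emptyset$, then $s>0$ and (5) gives $\partial_sV\le-\frac12$, contradicting the KKT condition. So $W=\emptyset$ and $\partial_sV\ge\frac12$, which forces $s=S$. There the index $K$ is charged, hence right. ∎

**Lemma 3.** *Let $p_2,\dots,p_K$ be independent and uniform. An algorithm that reads at most $K-2$ records outputs $p_K$ with probability at most $\frac14$.*

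*Proof.* Fix the coins of the algorithm. Consider a modified run in which the $t$-th query $(k,v)$ is answered truthfully if $k\le t$, and by zero otherwise. Since $\mathrm{rec}(k,\cdot)$ depends only on $p_1,\dots,p_{k+1}$, induction shows that the $t$-th query depends only on $p_1,\dots,p_t$.

The answer is false only if $k>t$ and $v=p_k$, which has probability at most $2^{-\mu}$. The output of the modified run is independent of $p_K$. The true run agrees with it unless some answer is false. The success probability is therefore at most $K2^{-\mu}\le\frac14$. ∎

## 8 Splitting the Objective

Pad the string of all records to a length $\nu\ge K2^\mu b$. For each of these $\nu$ bits, Alice receives a pointer in $\{1,\dots,\nu^{256}\}$ and Bob receives a binary table of length $\nu^{256}$. Their inputs *encode* the string of table entries selected by the pointers. For bit $\beta$ of record $(k,v)$, write $\pi_{k,v,\beta}$ for the pointer and $\mathrm{tab}_{k,v,\beta}$ for the table.

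**Lemma 4.** *There is a box of diameter $\tilde O(\sqrt T)$ for $O(J^2\log\nu)$ further coordinates $z$, and there are regular functions $G_A,G_B$ of $(s,y,z)$, such that:*

- *$G_A$ depends only on Alice's input, and $G_B$ only on Bob's.*
- *If the inputs encode the records of $V$ and $\eta\le1$, then the $(s,y)$ part of every $\eta$-KKT point of $G_A+G_B$ is an $\tilde O(\eta)$-KKT point of $V$.*

*The bounds hidden in $\tilde O$ do not depend on $\nu$.*

*Proof.* By the Gilbert–Varshamov bound, there are $\nu^{256}$ binary words of length $M=O(\log\nu)$ at mutual Hamming distance at least $M/4$. This gives vectors $c(i)\in\{\pm5/\sqrt M\}^M$ at mutual Euclidean distance at least $5$.

For each register $e$ of scale $r$ and each $\beta\le b$, add a variable

$$z_{e,\beta}\in r\big[-5/\sqrt M,\,5/\sqrt M\big]^M.$$

This box has diameter $10r$.

By the separation of the sets $Z_{k,v}$, we can choose smooth cutoffs $\omega_{k,v}(s,y)\in[0,1]$ that equal $1$ on $Z_{k,v}$ and have disjoint supports for each register. We can also arrange that $\|\partial_s^{\,i}\nabla_y^{\,j}\omega_{k,v}\|=O(r_k^{-2i-j})$ for $i+j\le2$. Alice's function is

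$$G_A=-Q_1\sum_{e,\beta}\|z_{e,\beta}-\alpha_{e,\beta}\|^2,\qquad\alpha_{e,\beta}(s,y)=\sum_{k:[k]=e}\sum_v\omega_{k,v}(s,y)\,r_k\,c(\pi_{k,v,\beta}),$$

where $Q_1$ is chosen below. Bob's function is

$$G_B=V_0+\sum_{k,v}\ \sum_{i_1,\dots,i_b}\Phi_{k,v}\Big(s,y;\big(\mathrm{tab}_{k,v,\beta}(i_\beta)\big)_{\beta\le b}\Big)\prod_{\beta=1}^b\chi\Big(\frac{\|z_{[k],\beta}-r_kc(i_\beta)\|}{r_k}\Big).$$

For each register, the summands of $G_B$ have disjoint supports. Lemma 1 and the product rule show that $G_B$ is regular. They also give $\|\nabla_{z_{e,\beta}}G_B\|\le Pr$ for some $P=\tilde O(1)$, where $r$ is the scale of $e$.

Take $Q_1=P+1$. The bounds on $\omega_{k,v}$, together with $\|z_{e,\beta}-\alpha_{e,\beta}\|\le10r$, show that $G_A$ is regular. None of these estimates involves $M$.

Consider an $\eta$-KKT point. Each $\alpha_{e,\beta}$ lies in the box of $z_{e,\beta}$, so moving toward it is feasible. Hence

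$$2Q_1\|z_{e,\beta}-\alpha_{e,\beta}\|\le\eta+\|\nabla_{z_{e,\beta}}G_B\|\le Q_1r.\tag{6}$$

If $(s,y)\notin Z_{k,v}$, all summands indexed by $(k,v)$ vanish near the point. If $(s,y)\in Z_{k,v}$, then (6) puts each $z_{[k],\beta}$ within $r_k/2$ of $r_kc(\pi_{k,v,\beta})$. Near the point, those summands then total exactly $\Phi_{k,v}(s,y;\mathrm{rec}(k,v))$.

By (3), $G_B=V$ in a neighborhood of the point. In particular $\nabla_zG_B=0$, so (6) improves to $2Q_1\|z_{e,\beta}-\alpha_{e,\beta}\|\le\eta$. Each $\alpha_{e,\beta}$ has derivative $O(1)$, and there are $O(J^2)$ of them. Thus $\|\nabla_{s,y}G_A\|=\tilde O(\eta)$, which proves the lemma. ∎

## 9 The Two-Party Lower Bound

Dividing values by $T$ and lengths by $\sqrt T$ makes every range $\tilde O(1)$ except that of $s$. The next lemma deals with $s$.

**Lemma 5.** *Let $Y$ be a box of diameter $\tilde O(\sqrt T)$, and fix regularity bounds for functions on $[0,S]\times Y$. There are a box of diameter $\tilde O(1)$ and dimension $\dim Y+O(J)$, a smooth function $U_0$ on it, and a linear map $G\mapsto\mathcal LG$, such that for every regular $G$:*

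- *$U_0$ and $\mathcal LG$ are smooth, with gradients and Hessians of norm $\tilde O(1)$.*
- *For $\eta\le\frac18$, every $(\eta/\sqrt T)$-KKT point of $U=U_0+\mathcal LG$ determines an $O(\eta)$-KKT point of $G$, through a map independent of $G$.*

*Proof.* **The curve.** Let $q=\lceil J/2\rceil$, and write points of $X=[-1,2]^{q+1}$ as $x=(h,w)$. Let $w_0=0,w_1,\dots,w_{2^q-1}$ be a Hamiltonian path of the cube $\{0,1\}^q$. Join the points $(i/(2^q-1),w_i)$ in order. Attach a ray in the negative $h$ direction at the start, and one in the positive $h$ direction at the end.

Non-adjacent pieces of this polygon are at distance at least one, because they project to disjoint edges or vertices of the cube. Adjacent pieces meet at nearly a right angle. Round each corner within distance $1/4$ of its vertex by a smooth convex planar arc, with uniform derivative bounds.

Call the resulting curve $\Gamma$. Its part in $X$ has an arc-length parameter in $[0,\Lambda]$, where $\Lambda=\Theta(\sqrt T)$. Its unit tangent has $h$-component at least $2^{-q-1}$.

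Let $\delta(x)$ be the distance to $\Gamma$. By the separation and the derivative bounds, there is an absolute $\kappa\in(0,\frac1{10}]$ such that on $\{\delta<3\kappa\}$ the parameter $\sigma(x)$ of the nearest point is well defined and smooth. There $\sigma$ and $\delta^2$ have first and second derivatives $O(1)$, and

$$\nabla\sigma=\frac{\Gamma'(\sigma)}{1-\langle x-\Gamma(\sigma),\Gamma''(\sigma)\rangle},$$

with denominator in $[\frac12,2]$.

Write $\mathbf t=\Gamma'(\sigma)$ and, for $\delta>0$, $\mathbf n=-\nabla\delta$. Then $\partial_{\mathbf t}\delta=\partial_{\mathbf n}\sigma=0$. The tube meets the boundary of $X$ only where it is straight and perpendicular to a face. So $\mathbf n$ is always feasible, $-\mathbf t$ is feasible unless $\sigma=0$, and $\mathbf t$ is feasible unless $\sigma=\Lambda$.

**The function.** Choose a smooth $\theta$ that decreases from $\theta(-1)=1$ to $0$ at $-\frac12$, stays zero afterwards, and has $|\theta'|\le4$. Define the background

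$$\psi(h,w)=-h-\theta(h)\|w\|^2/(32q).$$

On $X$ we have $\partial_h\psi\le-\frac12$ and $\|\nabla\psi\|\le2$. The tube $\{\delta\le2\kappa\}$ is straight wherever $\theta\neq0$, so $-\partial_{\mathbf t}\psi\ge2^{-q-1}$ throughout it.

For $\zeta\in Y/\sqrt T$, put $\hat G(\sigma,\zeta)=G(S\sigma/\Lambda,\sqrt T\zeta)/T$. Its value, gradient and Hessian are $\tilde O(1)$, and $|\partial_\sigma\hat G|=\tilde O(T^{-1/2})$. With $\bar\chi=\chi(\delta/\kappa)$, define

$$U=\bar\chi\,\big(\hat G(\sigma(x),\zeta)-Q_2\delta^2\big)+(1-\bar\chi)(\psi-Q_3),\qquad\mathcal LG=\bar\chi\,\hat G .$$

Here $Q_2=\tilde O(1)$ is chosen below. Then $Q_3=\tilde O(1)$ is chosen so that $\hat G-Q_2\delta^2\ge\psi-Q_3$ for $\delta\le2\kappa$. The derivative bounds follow.

**The KKT points.** Consider an $(\eta/\sqrt T)$-KKT point, and recall that $J$ is large.

Suppose that $\delta\ge2\kappa$. Then $\nabla_xU=\nabla\psi$, which forces $h=-1$. Since $\|w\|\ge\delta$, moving $w$ toward zero improves $U$ at rate at least $\kappa/(8q)$. This is a contradiction.

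Suppose that $\kappa<\delta<2\kappa$. The choice of $Q_3$ gives

$$\partial_{\mathbf n}U\ge2Q_2\kappa\bar\chi+(1-\bar\chi)\,\partial_{\mathbf n}\psi .$$

If $\sigma=0$, then $\partial_{\mathbf n}\psi\ge\kappa/(16q)$, again a contradiction. If $\sigma>0$, the display gives $\bar\chi\le3/(2Q_2\kappa)$. For a large enough $Q_2=\tilde O(1)$, it follows that

$$-\partial_{\mathbf t}U\ge(1-\bar\chi)2^{-q-1}-2\bar\chi\max|\partial_\sigma\hat G|\ge2^{-q-2}>\frac1{8\sqrt T}.$$

This is also a contradiction.

Hence $\delta\le\kappa$, and $U$ has the same gradient as $\hat G-Q_2\delta^2$. Testing the feasible directions among $\pm\mathbf t$, and those in $\zeta$, shows that $(\sigma,\zeta)$ is a $(3\eta/\sqrt T)$-KKT point of $\hat G$. Since $T\Lambda/S=O(\sqrt T)$, undoing the scaling gives an $O(\eta)$-KKT point of $G$. ∎

We use the simulation theorem of [13] in the following form, for the encoding of Section 8.

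**Theorem 3 (Göös, Pitassi and Watson).** *For every deterministic protocol that sends at most $B$ bits, there is a randomized decision tree with $O(B/\log\nu)$ queries and the following property. On every input string in $\{0,1\}^\nu$, its output is within total variation distance $o(1)$ of the transcript of the protocol on a uniformly random encoding of that string. Here $o(1)$ tends to zero as $\nu\to\infty$.*

*Proof of Theorem 2.* Give Alice $\mathcal LG_A$ and give Bob $U_0+\mathcal LG_B$. Rescale lengths and values by powers of $J$ so that the diameter, the gradients and the Hessians are at most one. Call the results $f_A$ and $f_B$.

By Lemmas 5, 4 and 2, there is an absolute $C_0$ such that every $(2^{-J/2}J^{-C_0})$-KKT point of $f_A+f_B$ determines $p_K$. Choose the largest $J$ for which this accuracy is at least $\varepsilon$. Then $J=\Theta(\log(1/\varepsilon))$ and $K\ge\varepsilon^{-2}/\log^{O(1)}(1/\varepsilon)$.

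The dimension is at most $C_1J^2\log_2\nu$ for an absolute $C_1$. Set $\log_2\nu=\lfloor d/(C_1J^2)\rfloor$. The requirement $\nu\ge K2^\mu b$ holds when $d\ge C\log^3(1/\varepsilon)$. Unused coordinates range over sufficiently short intervals.

Take a successful protocol with $B$ bits, and apply Theorem 3 for each value of its coins. This yields a randomized decision tree that finds $p_K$ with probability at least $2/3-o(1)$, for every choice of passwords, using $O(B/\log\nu)$ bit queries. One record answers one bit query. By Lemma 3,

$$B=\Omega(K\log\nu)=\Omega(Kd/J^2).\qquad∎$$

*Proof of Corollary 1.* Apply Lemma 5 to $V$ itself, then rescale and choose $J$ as above. The dimension is $O(J^2)$. By (3), the function near any query point is determined by $O(J)$ records, whose indices depend only on that point. Lemmas 2 and 3 give a lower bound of $\Omega(K/J)$ queries. ∎

## 10 Proof of Theorem 1

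Constants in this section may depend on $N$.

Both lower bounds use finite families of games. To supply witnesses, add $\gamma$ times the first coordinate of $x_n$ to $u_m$ for every edge $n\to m$. For each edge, fix two profiles that differ only in that coordinate. All but finitely many $\gamma$ make these pairs witnesses for the whole family. We take $\gamma$ so small that $\nabla F$ changes by at most $\varepsilon$. It is then enough to study $2\varepsilon$-KKT points without these terms.

### 10.1 Lower Bound in (c)

Some vertex reaches two different sinks. Otherwise every vertex would reach exactly one, the endpoints of each edge would reach the same one, and each component would have a single sink.

Take paths from such a vertex to players $n_A$ and $n_B$ in different sinks $\mathcal S_A$ and $\mathcal S_B$. Let $n_0$ be the last vertex of the first path that also lies on the second. The two paths from $n_0$ are otherwise disjoint, and $n_0\notin\mathcal S_A\cup\mathcal S_B$.

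**The game.** Give $n_0$ the box of Theorem 2, translated to contain the origin. Give every other player the ball of radius $2$. We normalize at the end.

A function with a $1$-Lipschitz gradient on a convex body extends to $\mathbb R^d$ with an $L_0$-Lipschitz gradient, where $L_0$ is absolute [20,21]. Extend $f_A$ and $f_B$ in this way. Then mollify them, changing their gradients by at most $\varepsilon$.

Consider one of the two paths. Write its actions as $x_0,x_1,\dots,x_h$, where $x_0$ belongs to $n_0$, and let $f$ be the corresponding function. For a large constant $Q\ge2NL_0$, define the Moreau envelope

$$\tilde f(w)=\min_{\xi\in\mathbb R^d}\Big\{f(\xi)+\frac Q{2h}\|\xi-w\|^2\Big\}.$$

The expression in braces is strongly convex. Its minimizer $\xi(w)$ is smooth and $2$-Lipschitz, and

$$\nabla\tilde f(w)=\nabla f(\xi(w)),\qquad\xi(w)=w-\frac hQ\nabla\tilde f(w).\tag{7}$$

Thus $\|\nabla^2\tilde f\|\le2L_0$ and $\|\nabla\tilde f(w)\|\le2\|\nabla f(w)\|$.

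The player at position $i\ge1$ of the path has reward $-\frac Q2\|x_i-x_{i-1}\|^2$. The last player also receives $\tilde f(x_h)$. Do this for both paths, and set all other rewards to zero.

**Its KKT points.** Fix a $2\varepsilon$-KKT point. On one path, put $v_i=Q(x_i-x_{i-1})$ for $1\le i\le h$, and put $v_{h+1}=\nabla\tilde f(x_h)$. Then $\nabla_{x_i}F=v_{i+1}-v_i$.

Moving $x_i$ toward $x_{i-1}$ is feasible, so $\|v_i\|\le\|v_{i+1}\|+2\varepsilon$. All the $v_i$ are therefore bounded independently of $Q$. For $Q$ large enough, $\|x_i-x_0\|<1$, so $x_1,\dots,x_h$ are interior points. It follows that $\|v_{i+1}-v_i\|\le2\varepsilon$.

Summing gives $x_h-x_0=(h/Q)v_{h+1}+O(\varepsilon)$. By (7), $\xi(x_h)=x_0+O(\varepsilon)$, and hence $v_1=\nabla f(x_0)+O(\varepsilon)$.

The gradient of $F$ in $x_0$ is the sum of the vectors $v_1$ of the two paths. So $x_0$ is an $O(\varepsilon)$-KKT point of $f_A+f_B$. Rescaling lengths and rewards by constants puts the game in the class of Definition 1 and changes the accuracy by a constant factor.

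**The simulation.** No edge leaves $\mathcal S_A$ or $\mathcal S_B$. The players outside these sets therefore have public reward functions that depend only on one another's actions. Alice and Bob can both simulate them from the board and the shared random string.

Alice can also simulate all of $\mathcal S_A$, since she knows its rewards and every action that affects them. Bob can likewise simulate $\mathcal S_B$. Each sends the bits that their own players write.

This is a two-party protocol that costs no more than the team's algorithm. Its transcript and coins determine the output of $n_0$. Theorem 2 gives the lower bound. ∎

### 10.2 Lower Bound in (b)

Some edge $n\to m$ has no return path from $m$ to $n$. Let all action sets be balls of diameter one. Set $u_m=-\|x_n-\vartheta\|^2/4$, and set the other rewards to zero. Draw $\vartheta$ uniformly from a $9\varepsilon$-separated subset of $\mathcal A_n$ of size at least $(18\varepsilon)^{-d}$.

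A $2\varepsilon$-KKT point has $\|x_n-\vartheta\|\le4\varepsilon$, so it determines $\vartheta$.

Player $n$ and the players with a path to it have public rewards that depend only on their own actions. For fixed coins, the output of $n$ is thus a function of the board. With $B$ bits it takes at most $2^B$ values. Success with probability $2/3$ requires $2^B\ge\frac23(18\varepsilon)^{-d}$. ∎

### 10.3 Upper Bounds

**Parts (a) and (b).** The objective separates over components. We treat one component at a time, to accuracy $\varepsilon'=\varepsilon/N$.

Each edge $n\to m$ is a free channel. The team plays both witness profiles once, so that $m$ learns its two rewards. Afterwards $n$ sends a bit by choosing between the two profiles.

The rewards, normalized to vanish at a fixed profile, form a relatively compact set in $C^1(\mathcal A)$ by the Arzelà–Ascoli theorem. Hence a sufficiently fine finite table of rounded values determines each gradient uniformly to any prescribed accuracy. The table's profiles and precision depend only on public data.

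The team plays these profiles, and every player sends its table along the edges to a leader in the sink. The leader chooses admissible rewards consistent with the tables. For fine enough tables, their sum $\hat F$ satisfies $\|\nabla\hat F-\nabla F\|\le\varepsilon'/2$ everywhere.

Let $x^*$ maximize $\hat F$, and let $\Pi$ be the projection onto the component's set of profiles. Then $\Pi(x^*+\nabla\hat F(x^*))=x^*$. The leader picks a point $w$ of a public net within distance $\eta$ of $x^*+\nabla\hat F(x^*)$.

The profile $\hat x=\Pi(w)$ is within $\eta$ of $x^*$. The vector $w-\hat x$ lies in the normal cone at $\hat x$ and is within $(N+2)\eta$ of $\nabla\hat F(\hat x)$. For $\eta=\varepsilon'/(2N+4)$, the profile $\hat x$ is therefore an $\varepsilon'$-KKT point of $F$.

Posting $w$ takes $O(d\log(1/\varepsilon))$ bits. If the component is strongly connected, the leader sends $w$ through the free channels and posts nothing.

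**Part (c).** The players maintain a common profile $x$. They play public finite differences around a nearby interior profile, so that each player $n$ estimates $\nabla u_n(x)$. Each posts its estimate with $O(d\log(1/\varepsilon))$ bits, accurately enough that the sum $\hat g$ satisfies $\|\hat g-\nabla F(x)\|\le\varepsilon/12$.

All players compute $x^+=\Pi_{\mathcal A}(x+\hat g/N)$. Let $\Delta=\|x^+-x\|$. The vector $\hat g-N(x^+-x)$ lies in the normal cone at $x^+$, so $x^+$ is a $(2N\Delta+\varepsilon/12)$-KKT point. If $N\Delta\le\varepsilon/3$, they output it. Otherwise they move to $x^+$, and

$$F(x^+)-F(x)\ge\frac{N\Delta^2}2-\frac{\varepsilon\Delta}{12}\ge\frac{N\Delta^2}4>\frac{\varepsilon^2}{36N}.$$

The range of $F$ is at most $N^{3/2}$, so this happens $O(\varepsilon^{-2})$ times. The total cost is $O(d\varepsilon^{-2}\log(1/\varepsilon))$ bits. ∎
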